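# On the size of the random entries needed to extend a primitive matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an integer $s\ge0$. Let $A$ be a primitive $k\times n$ integer matrix, $k\le n-s-2$, with entries at most $\lambda$ in absolute value. Extend it to $n-s-1$ rows, the new entries being independent and uniform on $\{0,\dots,\lambda-1\}$. We ask how fast $\lambda$ must grow with $n$ for the result to be primitive with probability bounded away from zero, for all $k$ and $A$. The threshold is $\lambda=(\log n)^{1/(2s+2)+o(1)}$. Above it, the probability is $\prod_{j=s+2}^{n-k}\zeta(j)^{-1}+o(1)$ for every such $A$. Below it, there are matrices with $k=n-s-2$ for which the probability tends to zero.

## 1 Introduction

An integer matrix with $n$ columns is *primitive* if its rows belong to a basis of $\mathbb Z^n$. We write $\|A\|$ for the largest absolute value of an entry of $A$. Let $A\in\mathbb Z^{k\times n}$ be primitive and let $0\le s\le n-k-2$. Append $n-k-s-1$ rows whose entries are independent and uniform on $\{0,\dots,\lambda-1\}$, and let $P_s(A,\lambda)$ be the probability that the resulting matrix is primitive.

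Chen, Feng, Liu and Wu [5] studied this probability for $\|A\|\le\lambda$ and gave the bound
$$P_s(A,\lambda)\ge 1-4(2/3)^{s+1}-2(n-s)^2\lambda^{-s-2}.$$
For fixed $s$, this is useful only when $s\ge3$ and $\lambda$ is at least a power of $n$. Yet for $k=0$, entries from $\{0,1\}$ already suffice as $n\to\infty$ [13]. This raises the question of whether $\lambda$ has to grow with $n$ at all and, if so, how fast.

### 1.1 Main results

We allow the entries of $A$ to be larger than the random ones.

**Theorem 1.** *Fix $s\ge0$. Let $n\ge s+2$ and $3\le\lambda\le M$ be integers with*
$$M\sqrt{\log n}\le \frac{\lambda^{s+2}}{(\log\lambda)^{5(s+2)}}.\tag{1}$$
*Then for all $0\le k\le n-s-2$ and all primitive $A\in\mathbb Z^{k\times n}$ with $\|A\|\le M$,*
$$P_s(A,\lambda)=\prod_{j=s+2}^{n-k}\frac1{\zeta(j)}+O_s\!\left(\frac1{\log\lambda}\right).$$

When $\log n$ exceeds a large multiple of $(\log\lambda)^2$, condition (1) is best possible apart from the power of $\log\lambda$.

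**Theorem 2.** *For each $s\ge0$ there is a constant $C$ with the following property. Let $n$ and $2\le\lambda\le M$ be integers with*
$$\log n\ge C(\log\lambda)^2\qquad\text{and}\qquad M\sqrt{\log n}\ge C\lambda^{s+2}\sqrt{\log\lambda}.$$
*Then there is a primitive $A\in\mathbb Z^{(n-s-2)\times n}$ with $\|A\|\le M$ and*
$$P_s(A,\lambda)\le\exp\big(-n^{1/(C\log\lambda)}\big).$$

### 1.2 Implications

Let $P_s^{\min}(n,\lambda)$ be the minimum of $P_s(A,\lambda)$ over all $0\le k\le n-s-2$ and all primitive $A\in\mathbb Z^{k\times n}$ with $\|A\|\le\lambda$. Taking $M=\lambda$ in both theorems answers the question.

**Corollary 1.** *Fix $s\ge0$. There is $c=c(s)>0$ such that, as $n\to\infty$,*
$$P_s^{\min}(n,\lambda)\to\begin{cases}\prod_{j\ge s+2}\zeta(j)^{-1}&\text{if }\ \lambda\ge(\log n)^{1/(2s+2)}(\log\log n)^{10},\\[2pt] 0&\text{if }\ 2\le\lambda\le c\,(\log n/\log\log n)^{1/(2s+2)}.\end{cases}$$

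For $s=3$, the condition $\lambda\ge3(n-3)^{2/5}$ used in [5] thus becomes $\lambda\ge(\log n)^{1/8+o(1)}$, and the exponent $1/8$ cannot be lowered. Theorem 1 also covers the cases $s\le2$ left open in [5], for large $\lambda$ satisfying (1). For $s=0$ the limit is $0.4357\ldots$, in agreement with the experiments reported there.

### 1.3 Techniques

The exponent comes from Hadamard's bound. An $r\times r$ determinant with entries at most $M$ can be as large as $(\sqrt rM)^r$. This lets us attach any one of about $(\sqrt rM)^{r/(s+2)}$ primes to a block of $r$ columns, so that a new row vanishing on the block causes a rank drop modulo that prime. A random row vanishes on the block with probability $\lambda^{-r}$. So failure becomes likely once $\sqrt rM$ exceeds $\lambda^{s+2}$ and there is room for more than $\lambda^r$ blocks.

For Theorem 1 the difficulty lies in the large primes. Ekedahl's geometric sieve [8, 3], in the form of Lemma 2 below, loses a power of $n$. We therefore divide the primes into two kinds.

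*Heavy* primes are those modulo which the new row is concentrated. For these we prove an inverse Littlewood–Offord estimate in terms of the minors of a lattice, and compare it with Hadamard's bound. The proof uses dissociated sets as in Tao and Vu [17], an estimate in the spirit of Halász [11], Ginibre's inequality [10], and the reverse Minkowski theorem of Regev and Stephens-Davidowitz [15].

The remaining, *light*, primes are treated all at once. We use an auxiliary curve, in the spirit of Bombieri and Pila [4], and a decoupling step as in [6].

### 1.4 Related work

Maze, Rosenthal and Wagner [12] computed the natural density of primitive matrices, which corresponds to $k=0$, fixed $n$ and $\lambda\to\infty$. Forst and Fukshansky [9] counted the one-row extensions of a fixed primitive matrix in a growing box. The closest work is [5], which adapts the method of Eberly, Giesbrecht and Villard [7]. Our proofs do not use its estimates.

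For $k=0$, fixed $\lambda\ge2$ and $n\to\infty$, a theorem of Nguyen and Wood [13] gives the limit $\prod_{j\ge s+2}\zeta(j)^{-1}$. Rajagopal [14] proved universality at a fixed prime for matrices with many deterministic entries, provided enough entries of each row and column remain random. Theorem 2 shows that the limit in [13] can fail completely when the first rows are prescribed, even if they are primitive and have bounded entries.

Alon and Vũ [1] used Hadamard matrices to build linear systems with small coefficients and very large solutions. Binary matrices of nearly minimal order with a prescribed determinant are also known; see [18] and the work of Shitov cited there. Lemma 8 is a simple variant of these constructions.

**Roadmap.** Section 2 proves Theorem 1 and Section 3 proves Theorem 2. Section 4 describes what remains open.

## 2 Proof of Theorem 1

Put $\sigma=s+2$. In this section we assume (1), implied constants depend only on $s$, and $\lambda$ is large in terms of $s$. From (1) and $M\ge\lambda$ we get $\log M\ll\log\lambda$ and $\log n\le\lambda^{2\sigma-2}$.

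We append one row at a time. Let $x$ be uniform on $\{0,\dots,\lambda-1\}^n$. For $I\subseteq[n]$, let $x_I$ be $x$ with the coordinates outside $I$ replaced by zero. For an integer matrix $A$ with $n$ columns and $\|A\|\le M$, and for a prime $p$, put
$$K=\{y\in\mathbb Z^n:Ay^{\mathrm T}=0\},\qquad d=\operatorname{rank}K,$$
$$\Gamma_p=\{v\in\mathbb Z^n: y\cdot v\equiv0 \pmod p\ \text{ for all }y\in K\}.$$
A basis of $K$ defines a surjection $\varphi:\mathbb Z^n\to\mathbb Z^d$, and $\Gamma_p=\varphi^{-1}(p\mathbb Z^d)$. If $A$ is primitive, then $\ker\varphi$ is its row lattice. In that case *appending $x$ preserves primitivity exactly when $x$ lies in no $\Gamma_p$.*

We use three elementary facts.

**(F1)** Any $r$ linearly independent linear forms take prescribed values at $x$ with probability at most $\lambda^{-r}$. To see this, fix all coordinates outside a nonsingular minor. In the same way, $\Pr[x\in\Gamma_p]\le(\lceil\lambda/p\rceil/\lambda)^d$.

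**(F2)** Consider a homogeneous integer system in $r$ unknowns with coefficients bounded by $B\ge1$. By Cramer's rule, its solution space is spanned by integer vectors with entries bounded by $(rB)^r$.

**(F3)** A family $(v_j)_{j\in J}$ in an abelian group is *dissociated* if its subset sums are distinct. Each member of a finite family is a $\{0,\pm1\}$-combination of any maximal dissociated subfamily. If $(v_j)_{j\in J}$ is a dissociated subfamily of $(v_i)$ and the $X_i$ are independent copies of a random integer $X$, then $\sum X_iv_i$ takes each value with probability at most
$$\Big(\sum_{a\in\mathbb Z}\max\{\Pr[X=2a],\Pr[X=2a+1]\}\Big)^{|J|}.$$
Indeed, given the $X_i$ with $i\notin J$ and the $\lfloor X_j/2\rfloor$ with $j\in J$, at most one choice of parities gives that value. For the entries of $x$, the bound is at most $(2/3)^{|J|}$.

### 2.1 The case of $p\le\lambda$

**Lemma 1.** *For $d\ge2$, the probability that $x$ lies in no $\Gamma_p$ with $p\le\lambda$ is within $\delta_d$ of $1/\zeta(d)$, where $\delta_d$ depends only on $d$ and $\lambda$, and $\sum_{d\ge2}\delta_d\ll1/\log\lambda$.*

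*Proof.* By (F1), $\Pr[x\in\Gamma_p]\le\min(2/3,2/p)^d$ for $p\le\lambda$. So we may take $\delta_d\ll(2/3)^d$, which suffices for $d>\log\lambda$.

Let $P_0=\frac18\log\lambda$. The product of the primes up to $P_0$ is at most $4^{P_0}\le\lambda^{1/4}$. Let $b$ divide this product. A nontrivial character of $(\mathbb Z/b\mathbb Z)^d$, composed with $\varphi$, is nontrivial on some coordinate, so its mean at $x$ is at most $b/\lambda$ in absolute value. Hence $\Pr[\varphi(x)\equiv0 \bmod b]$ is within $b/\lambda$ of $b^{-d}$. By inclusion–exclusion we may take
$$\delta_d\le\lambda^{-1/2}+2\sum_{p>P_0}(2/p)^d .$$
Summing over $2\le d\le\log\lambda$ finishes the proof. ∎

### 2.2 The case of $p>\lambda$

Let $\mathcal E$ be the event that $x\in\Gamma_p$ for some prime $p>\lambda$. The following estimate does not require $A$ to be primitive.

**Proposition 1.** *If $\sigma\le d\le8\sigma^2$, then*
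$$\Pr[\mathcal E]\ll\lambda^{-d/(4\sigma)}+(\log\lambda)^{-1}(\log n)^{-d/(4\sigma)}.$$

The *height* of a nonzero integer vector $y$ is $\log\|y\|_1$. By (F2), $K$ contains $d$ independent vectors of height at most $2n\log(nM)$. We begin with Ekedahl's argument, which applies for every $d$.

**Lemma 2.** *If $K$ contains $q\ge1$ independent vectors of height at most $h$, then $\Pr[\mathcal E]\le3q^2(h+1)\lambda^{1-q}$.*

*Proof.* Let these vectors be the rows of $Y$. We may assume that the first $q$ columns have determinant $\delta\ne0$. Multiplying $Y$ by the adjugate of this submatrix gives $w_1,\dots,w_q\in K$ whose first $q$ coordinates form the matrix $\delta I_q$. The numbers $\delta$ and $w_j\cdot x$ are determinants of absolute value at most $(\lambda e^h)^q$. When nonzero, each has at most $q(h+1)$ prime factors above $\lambda$.

By (F1), the primes dividing $\delta$ contribute at most $q(h+1)\lambda^{-q}$, and all the $w_j\cdot x$ vanish with probability at most $\lambda^{-q}$.

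Now fix $j$ and expose every coordinate except $x_{j+1},\dots,x_q$. The probability that $j$ is the first index with $w_j\cdot x\ne0$ is at most $\lambda^{1-j}$. In that event at most $q(h+1)$ primes are possible. For each one not dividing $\delta$, the remaining $q-j$ congruences hold with probability at most $\lambda^{j-q}$. Summing over $j$ proves the lemma. ∎

Until the end of Section 2.4, let $\sigma\le d\le8\sigma^2$ and put $q=d-s\ge2$. Let $h$ be the least number such that $K$ contains $q$ independent vectors of height at most $h$. Since $q-\frac32\ge d/(4\sigma)$, Lemma 2 proves Proposition 1 when $h\le\sqrt\lambda$. We therefore assume $h>\sqrt\lambda$.

Let $K_0$ be the real span of the vectors of $K$ with height less than $h$. Then $\dim K_0\le q-1$. Put
$$m=\lceil50d\log h\rceil .$$
From $\sqrt\lambda<h\le2n\log(nM)$ we obtain
$$\log\lambda\le m\ll\log n,\qquad \log m\ll\log\lambda,\qquad m^9<h.\tag{2}$$

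We next compare $x$ with a random walk. The dual lattice of $\Gamma_p$ is $\Gamma_p^*=\mathbb Z^n+p^{-1}K$, and $H=\Gamma_p^*/\mathbb Z^n$ has order $p^d$. Define
$$g_t(\theta)=e^{-t^2(1-\cos2\pi\theta)},\qquad Z_I(t)=p^{-d}\sum_{\xi\in H}\prod_{i\in I}g_t(\xi_i),\qquad Z=Z_{[n]}.$$
Here $g_t$ is the characteristic function of the continuous-time simple random walk at time $t^2$. Thus $Z_I(t)$ is the probability that a vector of independent such walks, supported on $I$, lies in $\Gamma_p$. In particular,
$$Z_I(t)\,Z_{[n]\setminus I}(t)\le Z(t).\tag{3}$$
Let $\tau$ be the largest power of two not exceeding $\lambda/\log\lambda$.

**Lemma 3.** *There is $0<\kappa\ll1/\log\lambda$ such that, for all primes $p>\lambda$, all $I\subseteq[n]$ and all $c\in\mathbb Z^n$,*
$$\Pr[x_I\in c+\Gamma_p]\le Z_I(\tau)^{1-\kappa}Z_I(1)^\kappa .$$

*Proof.* By Fourier inversion, the probability is at most $p^{-d}\sum_{\xi\in H}\prod_{i\in I}f(\xi_i)$, where $f(\theta)=|\sin(\pi\lambda\theta)/(\lambda\sin\pi\theta)|$. Put $t_j=2^{-j}\tau$ for $0\le j\le\log_2\tau$. Put $w_j=e^{2\pi^2}t_j/\lambda$ for $j\ge1$, and $w_0=1-\sum_{j\ge1}w_j\ge0$. We claim that
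$$f(\theta)\le\sum_{j\ge0}w_jg_{t_j}(\theta)\qquad(|\theta|\le1/2).\tag{4}$$

We have $g_t(\theta)\ge e^{-2\pi^2t^2\theta^2}$ and $f(\theta)\le1/(2\lambda|\theta|)$. The product formula for the sine also gives $f(\theta)\le e^{-\lambda^2\theta^2}$ for $|\theta|\le1/\lambda$. On $1/\lambda\le|\theta|\le1/\tau$, the inequality $2\pi^2\tau^2\theta^2\le\log(2\lambda|\theta|)$ holds at the endpoints, hence throughout by convexity. So $f\le g_\tau$ for $|\theta|\le1/\tau$, which gives (4) there. For $|\theta|>1/\tau$, the single term with $1/(2|\theta|)<t_j\le1/|\theta|$ suffices.

Now give each coordinate $i\in I$ its own width $b_i$, and let $Z_I(\mathbf b)$ be the corresponding sum. Ginibre's inequality [10] says that the mixed second derivatives of $\log Z_I(\mathbf b)$ in the variables $b_i^2$ are nonnegative. We recall the proof. Such a derivative is the covariance of $\cos2\pi\xi_i$ and $\cos2\pi\xi_{i'}$ under the measure proportional to $\prod_l g_{b_l}(\xi_l)$. As $|H|$ is odd, two copies of $\xi$ can be written uniquely as $\eta\pm\eta'$. The covariance is then a positive multiple of
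$$\sum_{\eta,\eta'\in H}S(\eta)S(\eta')\exp\Big(2\sum_lb_l^2\cos2\pi\eta_l\cos2\pi\eta_l'\Big),\qquad S(\eta)=\sin2\pi\eta_i\,\sin2\pi\eta_{i'} .$$
Expanding the exponential gives a sum of squares.

Consequently, the factor by which $Z_I$ increases when $b_i$ drops from $\tau$ to $t_j$ can only grow if the other widths are lowered. When they are all zero, this factor is at most $C2^j$ with $C$ absolute. This is because $\xi_i$ is either identically zero or uniform on $p^{-1}\mathbb Z/\mathbb Z$, and $p^{-1}\sum_{a\bmod p}g_t(a/p)\asymp1/t$ for $1\le t\le p$.

Let $a_i\ge1$ be the factor when $b_i$ drops from $\tau$ to $1$, the earlier widths being $1$ and the later ones $\tau$. Then $\prod a_i=Z_I(1)/Z_I(\tau)$. Insert (4), expand the product, and lower the widths in order. This bounds the probability by
$$Z_I(\tau)\prod_{i\in I}\Big(w_0+\sum_{j\ge1}w_j\min(C2^j,a_i)\Big).$$
Each factor is at most $1+O(\tau/\lambda)\log a_i$, as one sees by treating $a_i\le2$ and $a_i>2$ separately. So it is at most $a_i^\kappa$ for a suitable $\kappa\ll1/\log\lambda$. ∎

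We may assume $\kappa\le1/6$. Call a prime $p>\lambda$ *heavy* if $Z(\tau)\ge e^{-m}$, and *light* otherwise.

### 2.3 Heavy primes

Write $|\cdot|$ for the Euclidean norm, and put $\Theta_a(L)=\sum_{\xi\in L}e^{-\pi a^2|\xi|^2}$ for a lattice $L$. Duals and covering radii are taken within the span of the lattice, and quotient lattices are identified with orthogonal projections. We use two published results.

* **Reverse Minkowski theorem** [15]. If $L$ has rank at most $R$, where $R\ge1$, and every sublattice has determinant at least $1$, then $\Theta_\gamma(L)\le3/2$ for $\gamma=10(\log R+2)$.
* **Transference** [2]. The covering radius of a lattice of rank $r$, multiplied by the length of a shortest nonzero dual vector, is at most $r/2$.

Let $\Lambda\subseteq\Gamma_p^*$ be a sublattice of rank $r$ with an $r\times n$ basis matrix $\Xi$. Define
$$\omega=(p^d\det\Xi_T)_{T\subseteq[n],\,|T|=r},$$
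where $\Xi_T$ consists of the columns in $T$. For $r=0$ this means $\omega=(p^d)$. The vector $\omega$ is integral, since $[\Lambda:\Lambda\cap\mathbb Z^n]$ divides $p^d$. If $r<d$, it is divisible by $p^{d-r}$, since $p\Xi$ is integral. By Cauchy–Binet, $|\omega|=p^d\det\Lambda$.

**Lemma 4.** *For every heavy prime $p$ there is a sublattice $\Lambda\subseteq\Gamma_p^*$ of rank $r\le m+2$ such that*

(a) $\|\omega\|_1\le9e^{2m}$;

(b) $\Pr[x\in\Gamma_p]\le3\beta^r\|\omega\|_1^{-1/2}$, *where* $\beta\ll(\log\lambda)^3/\lambda$;

(c) $\Pr[x\in\Gamma_p]\le3p^{-5(d-r)/6}$ *if* $r<d$.

*Proof. Step 1: reduction of the rank.* Let $v_i$ be the class of the $i$-th unit vector in $\mathbb Z^n/\Gamma_p$. Since $Z(1)\ge Z(\tau)\ge e^{-m}$, (F3) shows that every dissociated subfamily of $(v_i)$ has at most $R$ members, for some $1\le R\ll m$. Put $b=\lceil4mR(R+1)^2\rceil$. Choose disjoint sets $J_1,\dots,J_{b+1}$, possibly empty, each indexing a maximal dissociated subfamily among the indices not yet chosen.

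Let $\mathcal T$ be the set of $\xi\in\Gamma_p^*\cap[-\frac12,\frac12)^n$ with $|\xi|^2\le m$. For $\xi\in\mathcal T$, some $l\le b$ satisfies
$$\sum_{j\in J_l}|\xi_j|\le\sqrt{Rm/b}\le1/(2R+2).$$
Every relation among the $v_i$ holds modulo $1$ among the $\xi_i$. By (F3), it follows that $|\xi_i|\le1/(2R+2)$ for all $i\notin J_1\cup\dots\cup J_b$.

For $i\notin J_1\cup\dots\cup J_{b+1}$, fix a representation $v_i=\sum_{j\in J_{b+1}}\epsilon_{ij}v_j$ with $\epsilon_{ij}\in\{0,\pm1\}$. Then $\xi_i-\sum_j\epsilon_{ij}\xi_j$ is an integer of absolute value at most $1/2$, so it vanishes. Hence $L=\Gamma_p^*\cap\operatorname{span}\mathcal T$ has rank at most $(b+1)R\ll m^5$.

We have $1-\cos2\pi\theta\ge8\theta^2$ for $|\theta|\le1/2$. So the classes not represented in $\mathcal T$ contribute at most $e^{-8\tau^2m}\le Z(\tau)/4$ to $Z(\tau)$, and
$$Z(\tau)\le\tfrac43p^{-d}\,\Theta_\tau(L).$$

*Step 2: a bound for $Z(\tau)$.* Put $\gamma=10(\log((b+1)R)+2)\ll\log\lambda$ and $\mu=\gamma/\tau\le1$. Choose a sublattice $\Lambda\subseteq L$, possibly zero, maximizing $\mu^{\operatorname{rank}\Lambda}/\det\Lambda$. Let $r$ be its rank.

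By maximality, $\Lambda$ is saturated in $L$. Comparison with the lattices containing $\Lambda$ shows that every rank $j$ sublattice of $L/\Lambda$ has determinant at least $\mu^j$. Comparison with the sublattices of $\Lambda$ shows that every rank $j$ sublattice of $\Lambda^*$ has determinant at least $\mu^{-j}$. The reverse Minkowski theorem therefore gives
$$\Theta_\tau(L/\Lambda)\le\tfrac32,\qquad\Theta_{\gamma^2/\tau}(\Lambda^*)\le\tfrac32 .$$
By Poisson summation, a translate of $\Lambda$ has no more Gaussian mass than $\Lambda$, so $\Theta_\tau(L)\le\Theta_\tau(\Lambda)\Theta_\tau(L/\Lambda)$. Poisson summation also gives
$$\Theta_\tau(\Lambda)\le\Theta_{\tau/\gamma^2}(\Lambda)=\frac{(\gamma^2/\tau)^r}{\det\Lambda}\,\Theta_{\gamma^2/\tau}(\Lambda^*).$$
Thus
$$e^{-m}\le Z(\tau)\le3(\gamma^2/\tau)^r/|\omega|.\tag{5}$$
As $\gamma^2/\tau\le1/e$ and $|\omega|\ge1$, we get $r\le m+2$ and $\|\omega\|_1\le|\omega|^2\le9e^{2m}$. This proves (a). Part (c) follows from Lemma 3, (5) and $|\omega|\ge p^{d-r}$.

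*Step 3: a bound for $Z(1)$.* Let $N$ be the number of nonzero entries of $\omega$. We claim that
$$Z(1)\le2\big(4r\sqrt{m+r}\big)^rN^{-1/2}.\tag{6}$$
This is trivial for $r=0$, so let $r\ge1$.

Let $V=\operatorname{span}\Lambda$, and let $\ell_i$ be the squared length of the projection of the $i$-th unit vector onto $V$. Then $\sum\ell_i=r$, and $|v_i'|\le\sqrt{\ell_i}\,|v'|$ for every $v'\in V$. Let $\nu$ be the probability measure on $H$ proportional to $\prod g_1(\xi_i)$, and put $u_i=\mathbb E_\nu(1-\cos2\pi\xi_i)$. Jensen's inequality gives $\sum u_i\le\log(1/Z(1))\le m$. So some $T$ with $\omega_T\ne0$ satisfies
$$\prod_{i\in T}(u_i+\ell_i)\le(m+r)^r/N .$$

Put $\varrho_i=r\sqrt{u_i+\ell_i}$. Let $\mathcal B$ be the set of $\xi\in H$ with $\operatorname{dist}(\xi_i,\mathbb Z)\le\varrho_i$ for all $i\in T$. By Markov's inequality, each of these conditions fails with $\nu$-probability at most $1/(8r^2)$. Hence
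$$\tfrac12\le\nu(\mathcal B)\le\frac{|\mathcal B|}{p^dZ(1)} .$$

Nonzero vectors of $\Lambda^*$ have length at least $1/\mu\ge1$, so $\Lambda$ has covering radius at most $r$. Also $V$ projects onto $\mathbb R^T$. Thus for every $\alpha\in\mathbb R^T$ there is $\eta\in\Lambda$ with $|\eta_i-\alpha_i|\le r\sqrt{\ell_i}\le\varrho_i$ for $i\in T$. All $|\mathcal B|$ elements $\xi$ of $\eta+\mathcal B$ then satisfy $\operatorname{dist}(\xi_i-\alpha_i,\mathbb Z)\le2\varrho_i$ for $i\in T$. Averaging over $\alpha\in[0,1)^T$ gives $|\mathcal B|\le p^d\prod_{i\in T}4\varrho_i$, and (6) follows.

*Step 4: interpolation.* Since $\omega$ is integral, $|\omega|\ge\sqrt N$. By Cauchy–Schwarz, $\|\omega\|_1\le|\omega|\sqrt N$. Hence
$$|\omega|^{1-\kappa}N^{\kappa/2}\ge|\omega|^{1/2}N^{1/4}\ge\|\omega\|_1^{1/2}.$$
By (2) and $\kappa\ll1/\log\lambda$, we also have
$$(\gamma^2/\tau)^{1-\kappa}\big(4r\sqrt{m+r}\big)^\kappa\ll\gamma^2/\tau\ll(\log\lambda)^3/\lambda .$$
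Inserting (5) and (6) into Lemma 3 proves (b). ∎

The next lemma is where Hadamard's bound enters.

**Lemma 5.** *Let $p$ and $\Lambda$ be as in Lemma 4, and let $V=\operatorname{span}\Lambda$. Let $V_0$ consist of the vectors of $V$ orthogonal to every $a\in\Gamma_p$ with $\|a\|_\infty\le M$. Then $V_0\subseteq K_0$ and*
$$p^{\,d-\dim V_0}\le(\sqrt rM)^r\|\omega\|_1 .$$

*Proof.* The case $r=0$ is trivial. Otherwise take $T$ with $\omega_T\ne0$. The rows of $p^d\operatorname{adj}(\Xi_T)\,\Xi$ are integer vectors forming a basis of $V$. By Cramer's rule, each has $\ell_1$-norm at most $\|\omega\|_1\le9e^{2m}$. In this basis, $V_0$ is defined by integer equations with coefficients at most $9Me^{2m}$. By (F2), it is spanned by integer vectors of height $O(m^2)$, which is less than $h$ by (2). These vectors lie in $K$, because the rows of $A$ are among the vectors $a$. So $V_0\subseteq K_0$.

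Put $j=\dim V_0$. Choose $r-j$ of the vectors $a$ and $j$ unit vectors that together give independent linear forms on $V$, and let them be the rows of $U$. The nonsingular matrix $U\Xi^{\mathrm T}$ has $r-j$ integral rows and $j$ rows in $p^{-1}\mathbb Z^r$. By Cauchy–Binet and Hadamard's inequality,
$$p^{-j}\le|\det U\Xi^{\mathrm T}|\le\sum_T|\det U_T|\,|\det\Xi_T|\le(\sqrt rM)^rp^{-d}\|\omega\|_1 .\qquad∎$$

**Lemma 6.** *The probability that $x\in\Gamma_p$ for some heavy $p$ is*
$$\ll\lambda^{1-q}+\lambda^{-d/8}+(\log\lambda)^{-1}(\log n)^{-d/(4\sigma)}.$$

*Proof.* Attach $\Lambda$, $r$ and $V_0$ to each heavy prime. There are three cases.

Suppose first that $\dim V_0\ge q-1$. Then $V_0=K_0$ has dimension $q-1$. Since $\|x\|_\infty\le M$, the event $x\in\Gamma_p$ implies $x\perp K_0$. The latter event does not depend on $p$, so by (F1) all these primes together contribute at most $\lambda^{1-q}$.

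Suppose next that $r<d/2$. Then Lemma 4(c) gives $\Pr[x\in\Gamma_p]\le3p^{-5(d+1)/12}\le3p^{-1-d/8}$. These primes contribute $O(\lambda^{-d/8})$.

For the other primes, $r\ge d/2\ge1$ and $d-\dim V_0\ge d-q+2=\sigma$. Lemma 5 gives $p^\sigma\le(\sqrt rM)^r\|\omega\|_1$. By Lemma 4(a) and (2), this implies $\log\log p\ll\log\lambda$. As $\sigma\ge2$, it also implies $\|\omega\|_1^{-1/2}\le(\sqrt rM)^{r/\sigma}/p$. Now Lemma 4(b) and (1) yield
$$\Pr[x\in\Gamma_p]\le\frac3p\left(\frac{O(1)}{(\log\lambda)^2}\Big(\frac r{\log n}\Big)^{1/(2\sigma)}\right)^r\ll\frac{(\log n)^{-d/(4\sigma)}}{p\,(\log\lambda)^2}.$$
In the last step we used $d/2\le r\ll\log n$, which gives $(r/\log n)^{r/(2\sigma)}\le e^{O(r)}(\log n)^{-d/(4\sigma)}$. By Mertens' theorem, the sum of $1/p$ over these primes is $O(\log\lambda)$. ∎

### 2.4 Light primes

There are too many light primes for a union bound. Instead we take many correlated copies of $x$ and show that they cannot each have a light prime of their own.

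**Lemma 7.** *The probability that $x\in\Gamma_p$ for some light $p$ is $O(\lambda^{1-q})$.*

*Proof.* For $u\in\mathbb Z^n$ put $Q(u,I)=\max_c\Pr[u\cdot x_I=c]$. If $u$ has $t\ge1$ nonzero entries in $I$, then $Q(u,I)\ll t^{-1/2}$ by the Kolmogorov–Rogozin inequality [16]. If $t$ of these entries are dissociated, then $Q(u,I)\le(2/3)^t$ by (F3).

*Step 1: a well spread linear form.* Choose independent vectors $y,y_1,\dots,y_{q-1}\in K$ of height at most $h$, with $y\notin K_0$. We claim that $y$ has more than $e^{m^4}$ nonzero entries, or a dissociated family of more than $m^4$ entries.

If not, (F3) gives $y=c\Psi$, where $\Psi$ is a $\{0,\pm1\}$-matrix with at most $m^4$ rows and at most $e^{m^4}$ nonzero columns. Apply (F2) to the system $A(c'\Psi)^{\mathrm T}=0$ in the unknown $c'$. It shows that $y$ is a combination of vectors of $K$ of height $O(m^8)<h$, contradicting $y\notin K_0$.

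Dividing these entries evenly, we obtain a partition $[n]=I_1\cup I_2\cup I_3$ with
$$Q(y,I_l)\le e^{-m^3}\qquad(l=1,2,3).\tag{7}$$

Suppose that $Q(u,I_2)\ge e^{-m}$. Then $u$ has $O(e^{2m})$ nonzero entries in $I_2$, and all are $\{0,\pm1\}$-combinations of $O(m)$ of them. So $u\cdot x_{I_2}$ takes only $e^{O(m^2)}$ values. Two independent such vectors $u$ in the span of $y$ and $y_i$ would force $y\cdot x_{I_2}$ to take only $e^{O(m^2)}$ values, contrary to (7).

Hence for each $i<q$ there is $v_i=a_iy+b_iy_i$, with $a_i,b_i$ coprime integers and $b_i\ne0$, such that
$$Q(u,I_2)<e^{-m}\quad\text{for all }u\in(\mathbb Zy+\mathbb Zy_i)\setminus\mathbb Zv_i .\tag{8}$$
The $v_i$ are linearly independent. By (F1), all $v_i\cdot x$ vanish with probability at most $\lambda^{1-q}$.

*Step 2: sampling.* Put $N=\lceil h^{4d+2}\rceil$ and $z=x_{I_2\cup I_3}$. Let $z_1,\dots,z_N$ be copies of $x_{I_1}$, independent of each other and of $z$. Each $x^{(j)}=z_j+z$ is distributed as $x$. Call $j$ *bad* if $x^{(j)}\in\Gamma_p$ for some light $p$ and $v_i\cdot x^{(j)}\ne0$ for some $i$.

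We will show that, outside an event of probability $O(h^{-2d})$, there are only $O(h\sqrt N)$ bad indices. Taking expectations, a given index is then bad with probability $O(h^{-2d})=O(\lambda^{-d})$, and the lemma follows.

*Step 3: two samples rarely share a light prime.* Let $p$ be light. By (3), one of $Z_{I_1}(\tau)$ and $Z_{I_2\cup I_3}(\tau)$ is less than $e^{-m/2}$. Accordingly, by Lemma 3, either $z_j$ or $z$ lies in each coset of $\Gamma_p$ with probability at most $e^{-m/4}$. Say that $p$ is of the first or second kind, respectively.

Fix $j\ne j'$. If $x^{(j)},x^{(j')}\in\Gamma_p$, then $p$ divides both $y\cdot x^{(j)}$ and $y\cdot(z_j-z_{j'})$. By (7), each of these integers vanishes with probability at most $e^{-m^3}$. When nonzero, each has $O(h)$ prime factors.

For primes of the first kind, condition on $z_j$ and $z$, which determine the first integer, and use the randomness of $z_{j'}$. For primes of the second kind, condition on $z_j$ and $z_{j'}$, which determine the second integer, and use $z$. The probability that some two samples share a light prime is therefore $O(N^2he^{-m/4})=O(h^{-2d})$.

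*Step 4: an auxiliary curve.* Fix $i<q$. Put $\pi(v)=(y\cdot v,\,y_i\cdot v)$ and $D=\lceil2\sqrt N\rceil$. There are at least $2N$ monomials of degree at most $D$ in two variables. By Siegel's lemma, some nonzero $F\in\mathbb Z[X,Y]$ of degree at most $D$, with coefficients bounded by $e^{O(Dh)}$, vanishes at $\pi(z_1),\dots,\pi(z_N)$. Choose $F$ as a function of $z_1,\dots,z_N$, and condition on these vectors.

The point $w=-\pi(z)$ is a sum $w'+w''$ of independent parts coming from $I_2$ and $I_3$. By (7), each part takes any given value with probability at most $e^{-m^3}$. Let $\mathcal C$ be an irreducible component over $\mathbb C$ of the curve $F=0$.

* If $\mathcal C$ is not a line, its translates are distinct, and by Bézout's theorem any two meet in at most $D^2$ points. With $\tilde w'$ an independent copy of $w'$, Cauchy–Schwarz gives
$$\Pr[w\in\mathcal C]^2\le\Pr[w'+w''\in\mathcal C,\ \tilde w'+w''\in\mathcal C]\le(1+D^2)e^{-m^3}.$$
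* If $\mathcal C$ is a line with at most one rational point, then $\Pr[w\in\mathcal C]\le e^{-m^3}$.
* If $\mathcal C$ is a rational line not parallel to $a_iX+b_iY=0$, then $\Pr[w\in\mathcal C]<e^{-m}$ by (8).

So, outside an event of probability $O(De^{-m})=O(h^{-2d})$, the only possible factor of $F$ vanishing at $w$ is a power of
$$\mathcal L=a_iX+b_iY+v_i\cdot z .$$
By Gauss's lemma, write $F=\mathcal L^tG$ with $t\ge0$, $G\in\mathbb Z[X,Y]$ and $\mathcal L\nmid G$. Then $G(w)\ne0$. Moreover $b_i^tG(w)=\partial_Y^tF(w)/t!$, so $|G(w)|\le e^{O(Dh)}$.

Suppose that $x^{(j)}\in\Gamma_p$ and $v_i\cdot x^{(j)}\ne0$. Then $\mathcal L(\pi(z_j))=v_i\cdot x^{(j)}\ne0$, so $G(\pi(z_j))=0$. Since $\pi(z_j)\equiv w\pmod p$, the prime $p$ divides $G(w)$.

Letting $i$ vary, we find that only $O(Dh)$ primes can make an index bad. By Step 3, each does so for at most one index. This gives the bound required in Step 2. ∎

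Lemmas 6 and 7 prove Proposition 1, since $q-1$ and $d/8$ are both at least $d/(4\sigma)$.

### 2.5 Summing over the rows

**Proof of Theorem 1.** Let $\varepsilon_d$ be the maximum of $\Pr[\mathcal E]$ over all integer matrices $A$ with $n$ columns, $\|A\|\le M$ and kernel of rank $d$. Every initial block of rows of a primitive matrix is primitive, and the new rows have entries at most $M$. Appending them one at a time and using Lemma 1, we get
$$\Big|P_s(A,\lambda)-\prod_{d=\sigma}^{n-k}\zeta(d)^{-1}\Big|\le\sum_{d=\sigma}^{n}(\delta_d+\varepsilon_d).$$

Put $d_0=8\sigma^2$. For $d\le d_0$, Proposition 1 gives $\varepsilon_d\ll1/\log\lambda$.

For $d>d_0$, append unit rows to $A$ until the kernel has rank $d_0$. This enlarges every $\Gamma_p$, so
$$\varepsilon_d\le\varepsilon_{d_0}\ll\frac1{\log\lambda\,\log n},$$
where we used $\log n\le\lambda^{2\sigma-2}$. Hence the range $d_0<d\le d_0+\log n$ contributes $O(1/\log\lambda)$.

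For larger $d$, use Lemma 2 with $q=d$ and $h=2n\log(nM)$. These terms sum to $O(n^5\lambda^{1-d_0-\log n}\log\lambda)=O(1/\lambda)$. ∎

## 3 Primitive matrices that are hard to extend

We regard the columns of an integer matrix as generators of an abelian group and its rows as relations. The group so presented is its *cokernel*. A $k\times n$ matrix is primitive exactly when its cokernel is isomorphic to $\mathbb Z^{n-k}$.

### 3.1 Encoding an integer in few columns

**Lemma 8.** *Let $M\ge2$ be an integer and $a\ge4$ a power of two. Put $\ell=1+\lceil\log_Ma\rceil$ and $b=2a+\ell$. For every integer $0\le t<(aM^2)^a$ there are $W\in\mathbb Z^{(b-1)\times b}$ and $z\in\mathbb Z^b$, with entries bounded by $M$, and an isomorphism from the cokernel of $W$ to $\mathbb Z$ that sends $z$ to $t$.*

*Proof.* Let $S$ be the Sylvester–Hadamard matrix of order $a$. Its entries are $\pm1$, and $S^2=aI$. Since $aM^2\le M^{\ell+1}$, we can write
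$$t=\sum_{j=1}^a\sum_{i=0}^{\ell}c_{ij}M^i(aM^2)^{j-1},\qquad0\le c_{ij}<M .$$
Take generators $f_1,\dots,f_a,\ g_1,\dots,g_a,\ h_1,\dots,h_\ell$, and put $h_{\ell+1}=0$. Let $W$ consist of the relations
$$g_i=M\sum_jS_{ij}f_j\quad(1\le i\le a),\qquad f_{i+1}=M\sum_jS_{ij}g_j\quad(1\le i<a),$$
$$h_i=\sum_jc_{ij}f_j+Mh_{i+1}\quad(1\le i\le\ell).$$
Eliminating the $g_i$ and $h_i$ leaves only $f_{i+1}=aM^2f_i$. So the cokernel is freely generated by $f_1$, and $z=\sum_jc_{0j}f_j+Mh_1$ equals $tf_1$. ∎

### 3.2 Proof of Theorem 2

Put $\sigma=s+2$, and let $a$ be the largest power of two not exceeding $\log n/(10\sigma\log\lambda)$. If $C$ is large, the hypotheses make $a/\log\lambda$ as large as we wish in terms of $s$, and they give $aM^2\ge16\lambda^{2\sigma}$.

Take $\ell$ and $b$ from Lemma 8, and put $N=2^a\lambda^{\sigma b}$. We have $b\le3a$. Since $\lambda\le M$, we also have $\lambda^\ell\le a\lambda^2$. Therefore
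$$N\le4^a\lambda^{2\sigma a},\qquad\sigma bN\le\lambda^{10\sigma a}\le n .$$
By Chebyshev's estimate, the number of primes below $(16\lambda^{2\sigma})^a$ is $\gg_s16^a\lambda^{2\sigma a}/(a\log\lambda)$, which exceeds $N$. Choose distinct primes $p_1,\dots,p_N<(aM^2)^a$.

Apply Lemma 8 to each $p_i$, and place the resulting pairs $(W_i,z_i)$ on disjoint blocks of $b$ columns. Let $A_0$ consist of the rows of all the $W_i$ together with the rows $z_i-z_{i+1}$ for $1\le i<N$. This is a $(bN-1)\times bN$ matrix with $\|A_0\|\le M$. Its cokernel is
$$\langle\epsilon_1,\dots,\epsilon_N\mid p_i\epsilon_i=p_{i+1}\epsilon_{i+1}\ \ (1\le i<N)\rangle .$$
The maximal minors of this bidiagonal presentation are $\pm\prod_{j\ne i}p_j$, and their greatest common divisor is $1$. So the cokernel is identified with $\mathbb Z$ by $\epsilon_i\mapsto\prod_{j\ne i}p_j$. In particular, a vector that vanishes on block $i$ maps to a multiple of $p_i$.

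Let $A$ be block diagonal, with $\sigma$ copies of $A_0$ and an identity matrix of order $n-\sigma bN$. It has $n-\sigma$ rows and cokernel $\mathbb Z^\sigma$, so it is primitive.

One random row $x$ is appended. If $x$ vanishes on block $i$ in all $\sigma$ copies, its image in $\mathbb Z^\sigma$ is divisible by $p_i$, and the extended matrix is not primitive. These $N$ events are independent, and each has probability $\lambda^{-\sigma b}$. Hence
$$P_s(A,\lambda)\le(1-\lambda^{-\sigma b})^N\le\exp(-2^a).$$
Since $a>\log n/(20\sigma\log\lambda)$, this is at most $\exp(-n^{1/(C\log\lambda)})$ for $C\ge30\sigma$. ∎

## 4 Discussions

Corollary 1 determines the exponent of $\log n$, but leaves a gap of a power of $\log\log n$. We expect the true threshold to have order $(\log n/\log\log n)^{1/(2s+2)}$. The constants in Theorem 1 are effective but large, so the theorem is not a numerical guarantee for small $\lambda$.

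Theorem 2 concerns a single appended row, which is enough to determine the worst case over $k$. For a prescribed $k<n-s-2$, Theorem 1 still applies, but we have not shown that its condition is necessary. The threshold may then be lower.
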